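# Aggregation or initialisation? Exponential smoothing of finite autocorrelated demand

Claude

*Autonomous unpublished manuscript*

## Abstract

When single exponential smoothing is started from the first data point, temporal aggregation changes two things at once. It changes the weights on past demand, and it replaces a starting value based on one observation by one based on a whole bucket. We ask how much of the benefit of aggregation remains when the non-aggregated forecast gets the same starting value. We consider all demand processes with a concave variogram. These include independent demand, ARMA(1,1) demand with no negative autocorrelation, and ARIMA(0,1,1) demand. For every aggregation level and every history of two or more whole buckets, the non-aggregated forecast with an explicit smoothing constant then has a mean squared error at most 1.2% above that of non-overlapping aggregation. It is at most 1.7% above that of overlapping aggregation. With the usual starting value no uniform bound exists. We also compare the usual three approaches for stationary, invertible ARMA(1,1) demand, with optimal smoothing constants and a sufficiently long finite history. Each is the most accurate in an explicit region of the parameter space.

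**Keywords:** Temporal Aggregation; Exponential Smoothing; Starting Values; Finite History; Variogram

# 1. Introduction

Stock control needs a forecast of total demand over the next $m$ periods, made from the last $N$ observations. Single Exponential Smoothing (SES) can supply it in three ways. The non-aggregation approach (NA) smooths the original series and multiplies by $m$. Non-overlapping aggregation (NOA) smooths the totals of disjoint buckets of $m$ periods. Overlapping aggregation (OA) smooths the moving totals of $m$ periods.

Rostami-Tabar, Babai and Syntetos (2021) derived the Mean Squared Error (MSE) of these approaches for ARMA(1,1) demand and finite $N$. They judged the expressions too complex for proofs of superiority and compared them numerically. They found that aggregation can lower the MSE by up to 13% even for independent demand.

That finding needs an explanation, because bucket totals contain no information that the original series lacks. Each approach starts SES at the first point of its own series. Thus NA starts from one demand, while NOA and OA start from $m$ demands. We therefore add a fourth approach, NAB, which smooths the original series from the mean of the first bucket. Our question is how much aggregation can gain over NAB.

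We make three contributions.

1) For demand with a concave variogram, we prove that NAB is within 1.2% of NOA and within 1.7% of OA. The bounds hold for all $m$, all $N\ge2m$ (a multiple of $m$ for NOA) and all smoothing constants of the aggregated forecast. The constant used by NAB does not depend on the process or on $N$.

2) We show that no uniform bound holds for NA, that 1.2% cannot be lowered to 0.59%, and that OA can gain substantially over NAB under negative autocorrelation.

3) For stationary, invertible ARMA(1,1) demand, optimal smoothing constants and all sufficiently large $N$, we give a necessary and sufficient condition for aggregation to beat NA. When it does and demand is autocorrelated, we identify the better type.

Section 2 reviews earlier work. Section 3 gives the bounds for arbitrary history lengths. Section 4 treats ARMA(1,1) demand, and Section 5 concludes. The detailed proofs are in the appendices.

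# 2. Research background

Nikolopoulos et al. (2011) gave empirical evidence in favour of non-overlapping aggregation. Rostami-Tabar et al. (2013, 2014) studied it analytically for SES with MA(1), AR(1) and ARMA(1,1) demand. Their histories are infinite, so starting values play no part. Boylan and Babai (2016) compared overlapping and non-overlapping blocks for independent demand. Grigoryeva and Ortega (2012) studied a different finite-sample effect of aggregation, the error in estimating ARMA parameters. Babai et al. (2022) review the area.

The closest work is Rostami-Tabar et al. (2021), whose forecasts and accuracy measure we adopt. Their selection rules come from MSEs averaged numerically over regions of the ARMA parameters. Our results are proofs for individual processes, and in part of the parameter space they lead to different rules.

Starting values have their own literature, including Wade (1967) and Ledolter and Abraham (1984). Starting from a mean of early observations is common practice. We know of no earlier result that separates its effect from that of aggregation.

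We borrow three standard ideas. Matching two smoothers by the average age of their data goes back to Brown (1963). Writing an error variance in terms of the variogram is standard in geostatistics (Matheron, 1963). Comparing distributions by counting sign changes is the method of Karlin and Novikoff (1963). In addition, the threshold in Section 4 extends the value $1/3$ found by Cox (1961) for one-step SES forecasts of an AR(1) process.

# 3. Forecast accuracy under a common starting value

Fix $m\ge2$ and $N\ge2m$, and put $M=N-m$. We observe $d_{t-N},\dots,d_{t-1}$ and forecast $D_T=d_t+\dots+d_{t+m-1}$.

**Assumption (V).** The increments $d_{t+h}-d_t$ have mean zero and a variance $2g(h)$ that does not depend on $t$. The variogram $g$ is concave on $\{1,2,\dots\}$.

Since $g\ge0=g(0)$, the assumption implies $\nabla g(h):=g(h)-g(h-1)\ge0$ for $h\ge1$. A stationary process satisfies (V) exactly when its autocovariances $\gamma_1,\gamma_2,\dots$ form a convex sequence. This covers every ARMA(1,1) process with no negative autocorrelation. ARIMA(0,1,1) processes without drift also satisfy (V), because their $g$ is affine on $h\ge1$. Normality is not needed.

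Each forecast below has the form $m\sum_jP(Z=j)\,d_{t-1-j}$ for a random *age* $Z\ge0$. Let $U$ be uniform on $\{0,\dots,m-1\}$ and $V$ uniform on $\{1,\dots,m\}$. Let $P(G_\alpha=j)=\alpha(1-\alpha)^j$ for $j\ge0$. These variables are independent, and a prime on a random variable denotes an independent copy. Define
$$u_Z(h)=P(Z-Z'=h),\qquad S_Z(h)=2P(Z-Z'\ge h).$$
If $\sum a_i=0$, then $\operatorname{var}(\sum a_id_i)=-\sum_{i,j}a_ia_jg(|i-j|)$. Hence
$$\frac{MSE}{m^2}=2E\,g(Z+V)-E\,g(|Z-Z'|)-E\,g(|U-U'|)=\sum_{h\ge1}\nabla g(h)K_Z(h),\tag{1}$$
where
$$K_Z(h)=2P(Z+V\ge h)-S_Z(h)-S_U(h).$$

We write $\alpha$ for the smoothing constant on the original series and $\beta$ for that on an aggregated series. Both lie in $(0,1]$. Throughout,
$$q=1-\alpha,\qquad p=1-\beta,\qquad \kappa=\frac{\alpha}{2-\alpha}.$$
The infimum of an MSE over its smoothing constant is written $MSE^*$.

## 3.1. Non-aggregated series

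NA starts from $d_{t-N}$, so its age is $\min(G_\alpha,N-1)$. NAB starts from the mean of the oldest $m$ demands and is updated with the other $M$. Its age is
$$Y=\begin{cases}G_\alpha,&G_\alpha<M,\\ M+U,&G_\alpha\ge M.\end{cases}\tag{2}$$

## 3.2. Non-overlapping aggregated series

Suppose that $m$ divides $N$. Otherwise NOA discards the oldest incomplete bucket. The age is
$$X=U+I,\qquad I=\min(mG_\beta,M).\tag{3}$$

**Theorem 1.** *Assume (V), and let $N\ge2m$ be a multiple of $m$. For $\beta\in(0,1]$ put $\alpha=2\beta/(2m-(m-1)\beta)$. Then*
$$MSE_{NAB}(\alpha)\le\Big(1+\frac1{12e^2}\Big)MSE_{NOA}(\beta)\le1.012\,MSE_{NOA}(\beta).$$

## 3.3. Overlapping aggregated series

For OA the age is
$$X=U+I,\qquad I=\min(G_\beta,M).\tag{4}$$

**Theorem 2.** *Assume (V), and let $N\ge2m$. For $\beta\in(0,1]$ put $\alpha=2\beta/(2+(m-1)\beta)$. Then*
$$MSE_{NAB}(\alpha)\le\Big(1+\frac1{3e^3}\Big)MSE_{OA}(\beta)\le1.017\,MSE_{OA}(\beta).$$

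In both theorems, $\alpha$ equates the average ages that the two forecasts would have with an infinite history. Taking infima gives the same bounds for $MSE^*$.

*Proof of Theorems 1 and 2.* By (1), the MSE of NAB minus that of the aggregated forecast is
$$2m^2\big[E\,g(Y+V)-E\,g(X+V)\big]+m^2\sum_{h\ge1}\nabla g(h)\big[S_X(h)-S_Y(h)\big].$$
Appendix A shows that the first term is at most zero. Appendices B to D show that
$$S_X(h)-S_Y(h)\le\delta K_X(h)\qquad(h\ge1),\tag{5}$$
with $\delta=1/(12e^2)$ for NOA and $\delta=1/(3e^3)$ for OA. Multiply (5) by $m^2\nabla g(h)\ge0$, sum over $h$ and apply (1). ∎

## 3.4. Limits of the bounds

**Proposition 3.**

*(a) For i.i.d. demand and $N=nm$ with $n\ge2$ fixed, both $MSE^*_{NA}/MSE^*_{NOA}$ and $MSE^*_{NA}/MSE^*_{OA}$ tend to infinity with $m$.*

*(b) For i.i.d. demand and $N=2m$, $MSE^*_{NAB}/MSE^*_{NOA}\to1.0059\ldots$ as $m\to\infty$.*

*(c) For $d_t=C+\epsilon_t-\epsilon_{t-1}$ with white noise $\epsilon_t$, and $N=2m$, $\liminf_{m\to\infty}MSE^*_{NAB}/MSE^*_{OA}\ge3/2$.*

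The proof is in Appendix E. Part (a) shows that the starting value is essential, although the lower bound we prove grows only logarithmically. Part (b) shows that $1/(12e^2)$ is within a factor of two of the best possible constant, however $\alpha$ is chosen. Part (c) shows that concavity cannot be dropped from Theorem 2.

As an illustration, take i.i.d. demand with unit variance, $m=12$ and $N=24$. Minimising the closed forms in the appendices gives the following values.

| Approach | NA | OA | NAB | NOA |
|---|---|---|---|---|
| $MSE^*$ | 20.56 | 18.92 | 18.11 | 18.00 |

NOA improves on NA by about 12%, in line with Rostami-Tabar et al. (2021). Changing the starting value recovers about 96% of that improvement.

# 4. Comparative analysis for ARMA(1,1) demand

Let
$$d_t=C+\phi d_{t-1}+\epsilon_t-\theta\epsilon_{t-1},\qquad|\phi|<1,\ |\theta|<1,$$
be stationary. Then $\gamma_h=\phi^{h-1}\gamma_1$ for $h\ge1$, and the lag-one autocorrelation $\rho=\gamma_1/\gamma_0$ has the sign of $\phi-\theta$. We no longer assume (V). Put
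$$A=\frac{1-\phi^m}{m(1-\phi)},\qquad v=\frac{\operatorname{var}(D_T)}{m^2},\qquad c_j=\gamma_0\,\frac{1-\phi+2\rho-4\rho A^j}{2(1-\phi)}\quad(j=1,2).$$
Note that $0<A<1$ and $0<v<\gamma_0$. Define
$$\rho^*=\frac{1-\phi}{4A-2}\ \text{ if }A>\tfrac12,\qquad\rho^*=\infty\ \text{ otherwise.}\tag{6}$$

**Theorem 4.** *Fix $m\ge2$, $\phi$ and $\theta$. If $\rho<\rho^*$, then $c_1,c_2>0$ and, as $N\to\infty$,*
$$MSE^*=\operatorname{var}(D_T)+\frac{m^2c}{2N}\Big(1+\log\frac{2Nw}{c}\Big)+O\Big(\frac{\log^2N}{N^2}\Big).\tag{7}$$
*Here $(c,w)=(c_1,\gamma_0)$ for NA, $(c_1,v)$ for both NAB and NOA, and $(c_2,v)$ for OA.*

*For all sufficiently large $N$, the three original approaches are ordered as follows.*

| Condition | Order |
|---|---|
| $\rho<0$ | $MSE^*_{OA}<MSE^*_{NOA}<MSE^*_{NA}$ |
| $\rho=0$ | $\max(MSE^*_{OA},MSE^*_{NOA})<MSE^*_{NA}$ |
| $0<\rho<\rho^*$ | $MSE^*_{NOA}<MSE^*_{NA}<MSE^*_{OA}$ |
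| $\rho\ge\rho^*$ | $MSE^*_{NA}<\min(MSE^*_{OA},MSE^*_{NOA})$ |

The proof is in Appendix F.

Expansion (7) separates two mechanisms. The quantity $w$ is the variance of the starting value. When $\rho<\rho^*$, the leading gain of NOA over NA is $m^2c_1\log(\gamma_0/v)/(2N)$, and NAB obtains all of it. This holds under negative autocorrelation too.

The quantity $c$ reflects the weights. OA gives reduced weight to the latest $m-1$ demands, and
$$c_2-c_1=\frac{2\gamma_1A(1-A)}{1-\phi}.\tag{8}$$
This helps when $\rho<0$ and hurts when $\rho>0$. The effect has order $(\log N)/N$, so it eventually outweighs that of the starting value.

## 4.1. Selection rules

For ARMA(1,1) demand, optimal smoothing constants and a long enough history, Theorem 4 gives a rule for choosing among the three original approaches. Use OA if $\rho<0$, NOA if $0<\rho<\rho^*$, and NA if $\rho\ge\rho^*$.

Rostami-Tabar et al. (2021) recommend NA when the autocorrelation is positive at all lags, and OA for other autocorrelated series. The middle region departs from both recommendations.

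- For AR(1) demand with $\phi>0$, NOA is eventually best exactly when $4\phi A<1+\phi$. The upper limit on $\phi$ is $0.5$ for $m=2$, about $0.80$ for $m=7$ and about $0.88$ for $m=12$. Setting $m=1$ in the inequality gives Cox's $1/3$.
- If $\theta<\phi<0$, the autocorrelations alternate in sign, with $\rho>0$ and $\rho^*=\infty$. OA is then eventually the least accurate of the three.

# 5. Implications, conclusion and future work

Our findings have three implications for SES with a finite history.

- Under (V), with at least two whole buckets of data, aggregation cannot improve materially on NAB with the matched smoothing constant.
- Comparisons of aggregation approaches should use a common starting value. Otherwise an arbitrarily large MSE ratio can arise from the start alone.
- Under negative lag-one autocorrelation in ARMA(1,1) demand, overlapping aggregation has a long-history benefit that the common starting value does not remove.

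Several questions remain. We have not found the best constants in Theorems 1 and 2. Theorem 4 does not say how large $N$ must be, and (7) suggests that very long histories are needed when $\rho$ is close to zero. It also leaves OA and NOA unordered at $\rho=0$. Finally, we have not treated seasonality or smoothing constants estimated from the data.

# Appendix A: Comparison of the ages

In Appendices A to D, $\alpha$ is matched to $\beta$ as in Theorem 1 or 2. By continuity we may take $\beta<1$. We use (2)–(4) for every $M\ge0$, with $M$ a multiple of $m$ for NOA.

Write $G=G_\alpha$. Let $X_\infty=U+I_\infty$, where $I_\infty=mG_\beta$ for NOA and $I_\infty=G_\beta$ for OA. The matching gives $EX_\infty=EG=:\mu$. Put $\xi=q^M$ and $\eta=P(I_\infty\ge M)$.

For NOA let $y=\beta/(2-\beta)$, so that $y=m\kappa$. Then $p=e^{-2\operatorname{artanh}y}$ and $q^m=e^{-2m\operatorname{artanh}(y/m)}$. Hence
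$$p\le q^m\le e^{-2y}.\tag{A1}$$
For OA we have $p\le q$. In both cases $\eta\le\xi$.

**Lemma A.** *For every concave non-decreasing $f$ on $\{0,1,\dots\}$, $Ef(G)\le Ef(X_\infty)$ and $Ef(Y)\le Ef(X)$.*

*Proof.* Up to a constant, $f$ is a non-negative combination of the functions $\min(\cdot,k)$ and the identity. It therefore suffices to treat $\min(\cdot,k)$.

*Infinite history, NOA.* For $0\le j\le m$,
$$E\min(X_\infty,j)-E\min(G,j)=\sum_{i=1}^j\big(1-\beta i/m-q^i\big).$$
The summand is concave in $i$ and vanishes at $i=0$, so once negative it stays negative. At $j=m$ the sum is $\mu(q^m-p)\ge0$. All the partial sums are therefore non-negative. Since the means agree, $E(X_\infty-j)_+\le E(G-j)_+$. For $k=lm+j$ it follows that
$$E(X_\infty-k)_+=p^lE(X_\infty-j)_+\le q^{lm}E(G-j)_+=E(G-k)_+.$$

*Infinite history, OA.* Convolutions and tail sums of log-concave sequences are log-concave. Thus $P(X_\infty\ge j)/q^j$ is log-concave, and it equals 1 at $j=0$. Once $P(X_\infty\ge j)-q^j$ is negative, it stays negative. Its total is zero, so its partial sums are non-negative.

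*Finite history.* Let $W(k)=\sum_{j=1}^k[P(X\ge j)-P(Y\ge j)]$. For $k\le M$ the terms equal their infinite-history values, so $W(k)\ge0$. For $M\le j\le M+m$ the summand is
$$E\big(1-(j-I)/m\big)_+-\xi\big(1-(j-M)/m\big).$$
This is convex in $j$ and vanishes at $M+m$, so once negative it stays non-positive. It remains to check the endpoint:
$$W(M+m)=EX-EY=(\xi-\eta)(\mu-EU)\ge0.\qquad∎$$

# Appendix B: Lags within one bucket

**Lemma B.** *Let $M\ge m$ and $\delta\ge0$. If (5) holds at $h=1$ and $h=m$, it holds for $1\le h\le m$.*

*Proof.* For $0\le i\le m$ put
$$f(i)=(1+\delta)u_X(i)-u_Y(i)+\delta u_U(i)-\delta P(X+V=i).$$
Then (5) says that $\Phi(h):=f(0)+2\sum_{i=1}^{h-1}f(i)\ge0$. We first show that
$$\nabla f(i)\ge\nabla f(k)\quad\text{whenever }1\le i<k\text{ and }i+k\le m.\tag{B1}$$
Concave sequences have this property, and non-negative combinations preserve it.

On $0\le i\le m$, the sequence $u_U(i)=(m-i)/m^2$ is linear. The sequence $P(X+V=i)=P(X<i)/m$ is convex, because $P(X=j)$ is non-decreasing for $j<m$. Direct summation gives
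$$u_Y(i)=\kappa q^i+\xi^2(1/m-\kappa)q^{-i}-\xi^2i/m^2,$$
which is convex because $m\kappa\le1$. For NOA, $u_X$ is linear on this range. Only $u_X$ for OA remains.

In that case $u_X=u_U*u_I$. Here $u_I(j)=\beta(p^j+p^{2M+1-j})/(1+p)$ for $1\le j\le M$, and $u_I(j)=0$ for $j>M$. Also $u_I(0)\ge u_I(1)$ by the Cauchy–Schwarz inequality. So $u_I$ is symmetric and non-increasing in $|j|$. It is therefore a non-negative combination of indicators of intervals $[-j,j]$.

The convolution of such an indicator with $m^2u_U$ decreases from $i-1$ to $i$ by
$$\omega(i)=\min\{2i-1,\ 2j+1,\ (m-|i-1-j|)_+\}.$$
We need $\omega(i)\le\omega(k)$. The first two entries are non-decreasing in $i$, and so is the third up to $j+1$. If $k>j+1$, the third entry at $k$ is at least $i+j+1\ge\min\{2i-1,2j+1\}$. This proves (B1).

For $2\le h\le m$ let
$$R(h)=\frac{\Phi(h)-(2h-1)\Phi(1)}{h(h-1)}=\frac{2}{h(h-1)}\sum_{i=1}^{h-1}(h-i)\nabla f(i).$$
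For $h<m$,
$$R(h)-R(h+1)=\frac{2}{(h-1)h(h+1)}\sum_{i=1}^h(h+1-2i)\nabla f(i).$$
Pairing $i$ with $h+1-i$ and using (B1) shows that this is non-negative. Hence $R(h)\ge R(m)$, that is,
$$\Phi(h)\ge\Big[2h-1-\frac{h(h-1)(2m-1)}{m(m-1)}\Big]\Phi(1)+\frac{h(h-1)}{m(m-1)}\Phi(m).$$
The bracket is non-negative because $h(h-1)/(2h-1)$ increases with $h$. ∎

# Appendix C: Inequality (5) for non-overlapping aggregation

Let $\delta=1/(12e^2)$ and $M=lm$, so that $\eta=p^l$. We first show that
$$p(\xi^2-\eta^2)\le\delta.\tag{C1}$$
This is trivial for $l=0$. For $l\ge1$, use (A1), $p=(1-y)/(1+y)$ and $\operatorname{artanh}y-y\le y^3/(3(1-y^2))$. They give
$$p(\xi^2-\eta^2)\le4lp\,e^{-4ly}(\operatorname{artanh}y-y)\le\frac{4ly^3e^{-4ly}}{3(1+y)^2}\le\frac{(ly)^2e^{-4ly}}3\le\delta.$$

*Lag one.* We have $mu_X(0)=y+(1-y)\eta^2$ and $mu_Y(0)=y+(1-y)\xi^2$. Also $K_X(1)=u_X(0)+1/m\ge(1+y)/m$. Therefore
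$$S_X(1)-S_Y(1)=\frac{(1-y)(\xi^2-\eta^2)}m\le\frac{\delta(1+y)}m\le\delta K_X(1).\tag{C2}$$

*Adding a bucket.* Let $X^+,Y^+$ be the ages for $M+m$, and let $h\ge0$. If two copies of $X^+$ differ by at least $h+m$, the larger is at least $m$ and the smaller is below $M+m$. Below $M+m$ the laws of $X^+$ and $X_\infty$ agree. Given $X^+\ge m$, which has probability $p$, the variable $X^+-m$ has the law of $X$. Hence
$$S_{X^+}(h+m)=2pP(X-X_\infty'\ge h).$$
Replacing $X'_\infty$ by $X'$ matters only when both ages are at least $M$, which has probability $\eta^2$. Since $2P(U-X_\infty'\ge h)=\beta S_U(h)$, we obtain
$$S_{X^+}(h+m)=p\big[S_X(h)-p\eta^2S_U(h)\big].\tag{C3}$$

The same argument gives
$$S_{Y^+}(h+m)=q^m\big[S_Y(h)-\xi^2\{S_U(h)-2P(U-G\ge h)\}\big].$$
The function $x\mapsto P(U\ge x+h)$ is convex and non-increasing on $x\ge0$. Lemma A thus gives $2P(U-G\ge h)\ge\beta S_U(h)$. The square bracket is non-negative and $q^m\ge p$, so
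$$S_{X^+}(h+m)-S_{Y^+}(h+m)\le p\big[S_X(h)-S_Y(h)+p(\xi^2-\eta^2)S_U(h)\big].\tag{C4}$$

*Induction on $l$.* For $l=0$ we have $X=Y=U$. Moreover $K_U\ge0$, since $U+V$ has the law of $U+U'+1\ge|U-U'|$. So (5) holds. Now assume (5) for $M$.

For $h\ge1$, (C1) and (5) bound the right side of (C4) by
$$\delta p\,[2P(X+V\ge h)-S_X(h)].$$
This is at most $\delta K_{X^+}(h+m)$, by (C3), $S_U(h+m)=0$ and $P(X^++V\ge h+m)\ge pP(X+V\ge h)$. This settles the lags above $m$.

For lag $m$, take $h=0$ and use $S_Z(0)=1+u_Z(0)$. As $p\le1-y$, the right side of (C4) equals
$$p(\xi^2-\eta^2)\big[p+(p-1+y)/m\big]\le p\delta.$$
Since $P(U+V\ge m)\ge1/2$, we have $K_{X^+}(m)\ge2p+\beta-1=p$. This settles lag $m$.

Lag one is (C2), and Lemma B supplies the remaining lags. ∎

# Appendix D: Inequality (5) for overlapping aggregation

Let $\delta=1/(3e^3)$. Here $\kappa=\beta/(m\beta+2p)$.

**Preliminaries.** For $l\ge1$ put $\psi_l=(1-p^l)/(l\beta)$. Convexity gives $2\sum_{i=1}^lp^i\le l(p+p^l)$, which rearranges to
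$$\psi_l\le\frac{1+p}{l\beta+2p}.\tag{D1}$$
Write $\psi=\psi_m=Ep^U$ and $\lambda=2p\psi/(1+p)$. Taking $l=m$ in (D1) gives
$$\lambda\le1-m\kappa,\qquad 1-p^m\le2m\kappa.\tag{D2}$$
Summing a geometric series gives
$$S_I(j)=\frac{2p^j}{1+p}\big(1-p^{2(M+1-j)}\big)_+\qquad(j\ge1).\tag{D3}$$
Let $\Lambda(M)=ES_I(U+1)=1-mu_X(0)$. By (D3),
$$\Lambda(M)=\begin{cases}\lambda(1-p^{2M-m+1}),&M\ge m-1,\\ \lambda(1-p^M)(1-p^{M+1})/(1-p^m),&M\le m-1.\end{cases}\tag{D4}$$
Finally, put
$$\Delta(M)=m[u_Y(0)-u_X(0)]=\Lambda(M)-(1-m\kappa)(1-q^{2M}).$$

**Bounds on $\Delta$.** We claim that
$$\Delta(M)\le\frac{1-p^m}{2e^3}\quad(M\ge m-1),\qquad\psi\Delta(M)\le\delta\quad(M\ge0).\tag{D5}$$

Write $q=e^{-a}$, $p=e^{-b}$, $k=m-1$ and $L=1/a-1/b>0$. Then $\lambda=(1-p^m)/(m\sinh b)$. The inequalities $1/x\le\coth x\le1/x+x/3$ and $e^b-1\ge b$ give
$$\frac1a\le\frac1\alpha-\frac12,\qquad\frac1\beta\le\frac1b+\min\Big\{\frac12+\frac b{12},\,1\Big\}.$$
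As $1/\alpha=1/\beta+k/2$, it follows that $L\le\min\{k/2+b/12,\ m/2\}$.

Suppose $M\ge k$, and put $x=2aM$. By (D2), (D4) and $1-e^{-z}\le z$,
$$\Delta(M)\le\lambda\big(e^{-2aM}-e^{-b(2M-k)}\big)\le\lambda b\,e^{-x}(Lx-k)\le\lambda bL\,e^{-1-k/L}.$$
With $\tau=b/(6k)$ we have $L\le k(1+\tau)/2$. Hence
$$Le^{-k/L}\le\frac k2(1+\tau)e^{-2/(1+\tau)}\le\frac k2e^{-2+3\tau}.$$
Since $\sinh b/b\ge\cosh(b/2)\ge\max\{1,e^{b/2}/2\}$,
$$e^{3\tau}=e^{b/(2k)}\le2^{1/k}\,\frac{\sinh b}b\le\frac mk\,\frac{\sinh b}b.$$
These three displays give the first part of (D5).

With $z=p^{m-1}$ we have $\psi\le(1+z)/2$ and $p^m\ge z^2$. So $\psi(1-p^m)\le(1+z)(1-z^2)/2\le16/27<2/3$. This gives the second part for $M\ge k$.

Suppose now that $M\le k$. Then $\Lambda(M)\le\lambda(1-p^M)$. Using $b/a=1+bL\le1+mb/2$,
$$\Delta(M)\le\lambda(e^{-2aM}-e^{-bM})\le\lambda\frac{(b/a-2)_+}{2e}\le\lambda\frac{(mb-2)_+}{4e}\le\frac{\lambda m^2b^2}{32e}.$$
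Since $\psi\le1/(m\beta)$,
$$\psi\Delta(M)\le\frac1{32e}\cdot\frac b\beta\cdot\frac b{\sinh b}\le\frac1{32e}\cdot\frac{1+b/2+b^2/12}{1+b^2/6}\le\frac{1.44}{32e}<\delta.$$
The bound 1.44 holds because $0.44-b/2+(0.24-1/12)b^2$ has negative discriminant. This proves (D5).

**Lag one, for $M\ge m$.** By (D2),
$$mK_X(1)=2-\Lambda(M)\ge1+m\kappa\ge\tfrac32(1-p^m).$$
Since $m[S_X(1)-S_Y(1)]=\Delta(M)$, (D5) gives (5) at $h=1$.

**Lag $m$, for every $M\ge0$.** By symmetry of $U$ and by (D3),
$$S_X(m)=ES_I(U+U'+1)=E\big[p^U\Lambda(M-U);\,U<M\big].$$
Substitute the definition of $\Delta$, apply (D5), and expand $1-q^{2(M-U)}$ as a geometric sum. With $l_j=\min(M-j,m)$, this gives
$$S_X(m)\le\delta+(1-m\kappa)(1-q^2)\sum_{j=0}^{M-1}q^{2j}\,\frac{l_j}m\,\psi_{l_j}.$$
For $j<M$ we have $P(Y\ge j+m)=q^{j+l_j}l_j/m$. Therefore
$$S_Y(m)=(1-q^2)\sum_{j=0}^{M-1}q^{2j}\,\frac{l_j}m\,\frac{2q^{l_j}}{1+q}.$$
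For $1\le l\le m$, (D1) gives $\psi_l\le1-(l-1)\kappa$. Bernoulli's inequality then yields
$$(1-m\kappa)\psi_l\le(1-\kappa)^{m+l-1}\le\frac{(1-\kappa)^l}{(1+\kappa)^{l-1}}=\frac{2q^l}{1+q}.$$
Hence $S_X(m)-S_Y(m)\le\delta$.

By (D3), $S_I(j+1)\le P(I\ge j)$, so $S_X(m)\le P(I\ge U+U')$. Also
$$2P(X+V\ge m)=2P(I+U-U'\ge0)=1+P(I\ge|U-U'|).$$
Thus $K_X(m)\ge1$, and (5) holds at $h=m$.

**Other lags.** Lemma B covers $1<h<m$. For $1\le j\le M$, let $X^-,Y^-$ be the ages for $M-j$. The lack of memory of the geometric law gives
$$S_X(m+j)=p^jS_{X^-}(m),\qquad S_Y(m+j)=q^jS_{Y^-}(m),\qquad K_X(m+j)\ge p^jK_{X^-}(m).$$
Since $q\ge p$, (5) at $m+j$ follows from (5) at $m$ for $M-j$. For $h>M+m$, all the $S$ terms vanish and $K_X(h)\ge0$. ∎

# Appendix E: Proof of Proposition 3

Take the noise variance to be one. For i.i.d. demand, $MSE=m+m^2u_Z(0)$.

(a) With $\beta=1$, both aggregated forecasts have MSE $2m$. For NA,
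$$u_Z(0)=\kappa+(1-\kappa)q^{2N-2}\ge\max(\kappa,q^{2N-2}).$$
If $\kappa\le(\log N)/(8N)$, then $\kappa^2\le1/N$ and
$$q^{2N-2}\ge e^{-4(N-1)\kappa/(1-\kappa^2)}\ge e^{-4N\kappa}\ge N^{-1/2}\ge\frac{\log N}{8N}.$$
So $MSE^*_{NA}\ge m\,(1+\log(nm)/(8n))$.

(b) Here $MSE_{NOA}=m(1+\beta^2+p^2)$, with minimum $3m/2$. With $z=m\kappa$,
$$MSE_{NAB}=m\big[1+z+(1-z)q^{2m}\big].$$
The bracket is at least 2 for $z\ge1$. On $[0,1]$ it converges uniformly to $1+z+(1-z)e^{-4z}$. This convex function is smallest where $e^{4z}=5-4z$, that is, at $z=0.3266\ldots$. Its value there is $1.5089\ldots$.

(c) With weights $w_j=mP(Z=j)$, the MSE is
$$1+(1+w_0)^2+\sum_{j\ge0}(w_j-w_{j+1})^2.$$
For NAB, $w_0=m\alpha$ and $w_{N-1}=q^m\ge(1-m\alpha)_+$. The MSE is thus at least $1+(1+m\alpha)^2+(1-m\alpha)_+^2\ge3$.

For OA, $w_j=1-p^{j+1}$ and $w_{m+j}=p^{j+1}$ for $0\le j<m$. Take $\beta=m^{-1/2}$. Then $w_0$ and the largest step $|w_j-w_{j+1}|$ tend to zero, while the steps sum to at most 2. So the MSE tends to 2. ∎

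# Appendix F: Proof of Theorem 4

The spectral density is positive at frequencies $0$ and $\pi$. This gives
$$1-\phi+2\rho>0,\qquad 2\rho<1+\phi.\tag{F1}$$
Hence $c_1$ has the sign of $\rho^*-\rho$. By (F1) and (8), $c_2>0$ whenever $\rho\le\rho^*$.

Index each approach by its decay rate per period, $a\in(0,\infty]$. Thus $q=e^{-a}$ for NA and NAB, $p=e^{-ma}$ for NOA, and $p=e^{-a}$ for OA. Let $H_N(a)=MSE/m^2-v$, and let $H(a)$ be its infinite-history counterpart. NA and NAB have the same $H$.

**Step 1: small $a$.** With $Z=G$ or $X_\infty$,
$$H=\gamma_0u_Z(0)+2\gamma_1\sum_{h\ge1}\phi^{h-1}u_Z(h)-2\gamma_1A\,E\phi^Z.\tag{F2}$$
For $h\ge0$ the ingredients are as follows.

| | $u_Z(h)$ | $E\phi^Z$ |
|---|---|---|
| NA | $\kappa q^h$ | $\alpha/(1-\phi q)$ |
| NOA | $\frac{\beta}{m(2-\beta)}P(X_\infty\ge h)$ | $A\beta/(1-\phi^mp)$ |
| OA | $\frac{\beta}{2-\beta}Ep^{\lvert h+U-U'\rvert}$ | $A\beta/(1-\phi p)$ |

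The NOA entry holds because both sides are linear between multiples of $m$ and agree at those multiples. In each case $u_Z(h)=a/2+O(a^2(1+h))$. So $H$ extends continuously to $[0,\infty]$, and $H(a)=ca+O(a^2)$ with $c$ as in the theorem. For NA,
$$H_{NA}=\gamma_0\kappa\,\frac{1-\phi q+2\rho q-2\rho A(1+q)}{1-\phi q}.\tag{F3}$$

**Step 2: a comparison for $\phi\ge0$ and $\rho>0$.** Match $\alpha$ to $\beta$ as in Theorem 1 or 2. We first show that $S_{X_\infty}(h)\le S_G(h)$ for $h\ge1$.

For NOA the two sides are $2\kappa E(X_\infty-h+1)_+$ and $2\kappa E(G-h+1)_+$, so Lemma A applies. For OA, $u_{X_\infty}/u_G$ is log-concave on $h\ge0$. It starts at $(1-\lambda)/(m\kappa)\ge1$, by (D2) and (D4). So once $u_{X_\infty}-u_G$ is negative it stays negative. Both laws are symmetric with total mass one, and the tail inequality follows.

Since $\gamma_h$ is non-increasing, the first two terms of (F2) together are no larger for $G$ than for $X_\infty$. For the last term, write
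$$1-\phi^x=(1-\phi)^2\sum_{k\ge1}\phi^{k-1}\min(x,k).$$
Apply Lemma A to the terms with $k\ge2$, and evaluate the term $k=1$. For either type of aggregation this gives
$$H_{\rm agg}(\beta)-H_{NA}(\alpha)\ge2\gamma_1A(1-\phi)^2(\alpha-\beta/m)>0.\tag{F4}$$

**Step 3: if $\rho\le\rho^*$, then $H>0$ on $(0,\infty]$ for every approach.** If $\rho\le0$, this follows from (F2). Its first two terms form a positive variance, and $E\phi^Z>0$.

Let $\rho>0$ and $\phi\ge0$. The numerator in (F3) is linear in $q$ and non-negative at $q=1$. At $q=0$ it is $1-2\rho A$, which is positive because $4\rho A\le1-\phi+2\rho<2$. So $H_{NA}>0$, and (F4) covers the other approaches.

Let $\rho>0$ and $\phi<0$. Then $A\le1/m\le1/2$. Each $u_Z$ is non-increasing on $h\ge0$, so the alternating sum in (F2) is non-negative. The table gives $E\phi^Z\le P(Z=0)\le2u_Z(0)$; for OA use $u_Z(0)\ge\beta/(m\beta+2p)\ge\beta/m$. Hence $H\ge(\gamma_0-2\gamma_1)u_Z(0)$, which is positive by (F1).

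**Step 4: the starting value.** After division by $m$, the finite-history forecast is $Q+\varepsilon F_0$ and the infinite-history forecast is $Q+\varepsilon F_\infty$. Here $Q$ collects the updates, $F_0$ is the starting value, and $F_\infty$ is the infinite-history smoothed value at the same date. The weight is $\varepsilon=e^{-aN_1}$, where $N-2m\le N_1\le N$. Both $F_0$ and $F_\infty$ are averages of demands of age at least $N_1$. We have $\operatorname{var}F_0=w$ and $\operatorname{var}F_\infty=O(a)$, and
$$H_N-H=\varepsilon^2(w-\operatorname{var}F_\infty)+2\varepsilon\operatorname{cov}(Q-D_T/m,\ F_0-F_\infty).$$

Fix $\zeta\in(|\phi|,1)$ and a small $a_0<-\log\zeta$. For $a\le a_0$, $Q$ gives weight $O(ae^{-aj})$ to each age $j<N_1+m$ and none to greater ages. The covariance is therefore
$$O\Big(\zeta^N+a\sum_{j<N_1+m}e^{-aj}\zeta^{N_1-j}\Big)=O(\zeta^N+a\varepsilon).$$
For $a\ge a_0$, $\varepsilon$ is exponentially small and all the variances are bounded. So there is an $r<1$ such that, uniformly in $a$,
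$$H_N(a)=\begin{cases}H(a)+e^{-2aN}(w+O(a))+O(r^N),&a\le a_0,\\ H(a)+O(r^N),&a\ge a_0.\end{cases}\tag{F5}$$
We take $a_0$ small enough that the factor $w+O(a)$ exceeds $w/2$.

**Step 5: $\rho<\rho^*$.** By Steps 1 and 3, $H(a)$ is at least a positive multiple of $\min(a,1)$. Taking $a=(\log N)/N$ shows that $\inf H_N=O((\log N)/N)$. So only $a=O((\log N)/N)$ matters. On that range,
$$H_N(a)=(ca+we^{-2aN})\big(1+O((\log N)/N)\big)+O(r^N).$$
The first factor is smallest at $a=\log(2Nw/c)/(2N)$, which gives (7). The first three rows of the ordering follow from (7), (8) and $v<\gamma_0$.

**Step 6: $\rho>\rho^*$.** Now $\phi>0$, $\rho>0$ and $c_1<0$, so $\min H_{NA}<0$. The minimum of either aggregated $H$ on $[0,\infty]$ is zero or is attained at some $a>0$. In both cases it exceeds $\min H_{NA}$, in the second by (F4). By (F5), $\inf H_N\to\min H$. Hence NA is strictly best for large $N$.

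**Step 7: $\rho=\rho^*$.** By (F3) and Step 3, $H_{NA}(a)\sim ka^2$ as $a\to0$, for some $k>0$. Taking $a=(\log N)/N$ in (F5) gives, for NA,
$$\inf H_N\le(k+o(1))\frac{\log^2N}{N^2}.$$
Step 5 still applies to OA, whose infimum has the larger order $(\log N)/N$.

For NOA, the matched decay rates have ratio tending to one as $a\to0$, and $\alpha-\beta/m\sim(m-1)a^2/2$. By (F4), $H_{NOA}(a)\ge k_1a^2$ near zero for some $k_1>k$. Away from zero, $H_{NOA}$ is bounded below by a positive constant. Choose $s<1$ with $k_1s^2>k$. For large $N$, (F5) then gives
$$H_N(a)\ge\begin{cases}\tfrac12wN^{-2s}-O(r^N),&a\le s(\log N)/N,\\ k_1s^2(\log N)^2/N^2-O(r^N),&a\ge s(\log N)/N.\end{cases}$$
Both bounds eventually exceed the bound for NA. ∎
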